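# Mixing Uncorrelated Sources for Sparse Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Principal component analysis (PCA) gains nothing by combining uncorrelated groups of variables. This paper asks how much its $\ell_1$-regularized counterpart, sparse (S-) PCA, can gain, and determines the worst-case order. With $q$ components, confining each component to one group is shown to inflate the S-PCA cost, measured above the PCA error, by a factor of at most $O(\sqrt q)$. This order is attained already by two independent samples of one Gaussian source. More generally, for every $K\ge2$ a source is constructed whose samples, taken $K$ at a time, admit an optimal orthonormal transform with fewer nonzero entries than there are inputs. Yet every near-optimal orthonormal transform whose components involve at most $K-1$ samples each is dense. For this source, the global S-PCA minimizers spread nearly all components over all $K$ samples, even in colored noise. Explicit examples further show that a published support recovery claim for S-PCA fails for every $q\ge2$, and that mixing persists when $q$ equals the signal rank.

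## I. Introduction

Transform codecs reduce dimensionality by multiplying each data vector with a matrix, and the number of nonzero entries of this matrix dictates the storage and arithmetic required. Sparse variants of principal component analysis (PCA) trade this number against the reconstruction mean-square error (MSE) [1]–[4]. In the S-PCA scheme of Schizas and Giannakis [1], the MSE is augmented with the $\ell_1$-norms of both the compression and the reconstruction matrix.

Covariance eigenvectors are naturally sparse when the variables form mutually uncorrelated groups. Standard PCA can then process the groups separately. In particular, nothing is lost by compressing independent samples one at a time. One expects a sparsity penalty to reinforce this separation, since a component that combines groups seems to spend nonzero entries for no return.

Several results support this expectation. The graphical Lasso and convex relaxations of sparse PCA decompose over covariance blocks [5], [6]. Cardinality-constrained sparse PCA does so for one component [7], and for orthogonal components extracted sequentially [8]. For jointly optimized S-PCA components, [1, Prop. 1] asserts that some optimal solution has each component essentially supported on one group. Joint optimization is known to create difficult interactions between sparsity and orthogonality [9], [10]. However, none of these works asks *how much sparsity can be gained by deliberately mixing uncorrelated data*. The closest precedent known to the author comes from condensed matter physics, where topology can force a localized, translation-invariant orthonormal basis to mix two band subspaces [11].

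The largest possible gain is shown here to be of order $\sqrt q$ for $q$ components. The upper bound holds for any number of groups. The matching lower bound holds even when the groups are independent and identically distributed (i.i.d.) samples, and it corresponds to a factor of order $q$ in the number of nonzero entries. Thus, a memoryless source may need an encoder with memory, and the block length required can be any prescribed number. It is also shown that [1, Prop. 1] is false for every $q\ge2$.

The mixing gain is defined in Sec. II and bounded in Sec. III. Sources attaining the bound are constructed in Sec. IV, and explicit examples follow in Sec. V. Proofs are deferred to the Appendix.

## II. Preliminaries and Problem Formulation

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, $\|\cdot\|_1$ the sum of the magnitudes of its entries, and $\|\cdot\|_0$ the number of its nonzero entries.

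Let $x\in\mathbb R^p$ have zero mean and covariance $\Sigma_x\ne0$. It is compressed to $Cx\in\mathbb R^q$, with $q\le p$, and reconstructed as $BCx$. The ensemble S-PCA cost of [1], with a common coefficient $\lambda>0$, is

$$J(B,C):=E\|x-BCx\|_2^2+\mu\|B-C^T\|_F^2+\lambda(\|B\|_1+\|C\|_1).\tag{1}$$

Here $\mu\in(0,\infty]$, and $\mu=\infty$ stands for the constraint $B=C^T$. Let $V_o$ be the sum of the $q$ largest eigenvalues of $\Sigma_x$, so that standard PCA has MSE $J_o:=\operatorname{tr}\Sigma_x-V_o$. The *excess error* $\mathcal E\ge0$ is defined by

$$J(B,C)=J_o+\mathcal E(B,C)+\lambda(\|B\|_1+\|C\|_1).$$

The covariance model is that of [1, Sec. IV-A].

**(a1)** *The entries of $x$ are partitioned into groups $\mathcal G_1,\ldots,\mathcal G_K$ of size $G$, and entries in different groups are uncorrelated.*

Unequal groups can be padded with entries of zero variance. The pair $(B,C)$ is called *separated* if, for each $\rho$, column $\rho$ of $B$ and row $\rho$ of $C$ are supported on one and the same group. A matrix $B$ is separated if $(B,B^T)$ is. Under (a1), some separated pair has $\mathcal E=0$. The quantity of interest is the *mixing gain*

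$$\gamma:=\frac{\min_{(B,C)\text{ separated}}J(B,C)-J_o}{\min_{(B,C)}J(B,C)-J_o}\ \ge1.\tag{2}$$

Subtracting $J_o$ removes the part of the cost that no design can avoid. Both minima exist because the penalty is coercive. The denominator is positive, since a zero penalty forces $J=\operatorname{tr}\Sigma_x>J_o$.

## III. An Upper Bound on the Mixing Gain

The matrices in (1) need be neither orthonormal nor transposes of each other. The next lemma, proved in Apdx. A, handles both issues.

**Lemma 1:** *Let $\kappa\ge\|\Sigma_x\|/\mu$ and $N:=\phi(BB^T)$, where*

$$\phi(t):=\max\Big\{0,\ 1-\frac{(1-t)^2}{1+\kappa t}\Big\}.$$

*Then $0\preceq N\preceq I$, $\operatorname{tr}N\le q$, $N\preceq(2+\kappa)BB^T$, and*

$$\operatorname{tr}(\Sigma_xN)\ge V_o-\mathcal E(B,C).\tag{3}$$

Sampling eigenvectors from the diagonal blocks of $N$ yields a separated pair and the following bound (see Apdx. B).

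**Proposition 1:** *Under (a1), for all $K$, $\lambda$ and $\mu$,*

$$\gamma\le2\sqrt{(2+\|\Sigma_x\|/\mu)\min(q,G)}.$$

*If $\mu=\infty$, then $\gamma\le\sqrt{2\min(q,G)}$.*

**Remark 1:** For $q=1$ and $\mu=\infty$, every minimizer is separated. Indeed, write $B=t\sum_k\sqrt{\pi_k}\,v_k$, where $t\ge0$, $\sum_k\pi_k=1$, and $v_k$ is a unit vector supported on $\mathcal G_k$. The MSE of $B$ is the $\pi$-weighted average of the MSEs of the vectors $tv_k$. If $B$ is not separated, its $\ell_1$-norm strictly exceeds the corresponding average. For $q\ge2$ this reasoning breaks down, because restricting a component to one group changes its inner products with the other components.

## IV. Joint Compression of Independent Samples

### A. A source that is sparsely compressible in blocks

Fix an integer $K\ge2$ and $\epsilon\in(0,1)$, and set

$$d:=Kq,\qquad G:=d(d+1),\qquad p:=KG,\qquad\theta:=\epsilon/8.$$

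Partition $d\times d$ matrices into blocks of size $q\times q$, and let $\tau(X):=\sum_{k=1}^KX_{kk}$. Draw a standard Gaussian element $W$ of the space

$$\mathcal H:=\{X\in\mathbb R^{d\times d}:\ X=X^T,\ \tau(X)=0\}$$

equipped with the Frobenius inner product. Put $\Gamma:=I_d+\sigma W$, where $\sigma:=\theta/(3\sqrt d)$. With high probability,

$$\|\Gamma-I_d\|\le\theta.\tag{4}$$

When (4) holds, define

$$F:=\begin{bmatrix}T/\sqrt2\\ (\Gamma-I_d/2)^{1/2}\end{bmatrix}\in\mathbb R^{G\times d},\qquad T:=I_d\otimes\frac{\mathbf 1_d}{\sqrt d}.$$

Then $F^TF=\Gamma$. Each column of $F$ occupies $d$ coordinates of its own, plus $d$ coordinates shared by all columns.

The source is zero-mean Gaussian with covariance $F\Gamma^{-1}F^T$, the orthogonal projector onto the range of $F$. Stacking $K$ i.i.d. samples $s_1,\ldots,s_K$ gives a vector that satisfies (a1), with one group per sample. Its covariance

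$$\Sigma_s:=I_K\otimes F\Gamma^{-1}F^T$$

is a projector of rank $r=K^2q$.

Split $F=[F_1\ \cdots\ F_K]$ into blocks of $q$ columns, and consider the code vector $K^{-1/2}\sum_kF_k^Ts_k$. Its compression matrix is

$$B_*^T:=K^{-1/2}[F_1^T\ \cdots\ F_K^T].$$

The individual $F_k$ are not orthonormal, but their defects cancel:

$$B_*^TB_*=K^{-1}\tau(\Gamma)=I_q.$$

Since also $\Sigma_sB_*=B_*$, this transform attains the PCA error exactly. Moreover,

$$\|B_*\|_0\le2d^2<p,\qquad\|B_*\|_1\le\sqrt{pq}.\tag{5}$$

Joint compression therefore takes less than one multiplication per input entry.

### B. Necessity of mixing

Call a column of $B$ *balanced* if its restriction to each of the $K$ groups has squared Euclidean norm at least $(1-\epsilon)/K$. The main result, proved in Apdx. C, is the following.

**Proposition 2:** *There exist $c\in(0,1)$ and $q_o$, depending only on $K$ and $\epsilon$, such that for $q\ge q_o$ both (4) and the following property hold with probability at least $1-2e^{-q}$. For every $\Sigma_x\succeq0$ with $\|\Sigma_x-\Sigma_s\|\le c$, every $\mu\in[1,\infty]$, and every pair $(B,C)$ satisfying*

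$$\mathcal E(B,C)\le cq,\qquad\|B\|_1\le cq\sqrt p,\tag{6}$$

*at least $(1-\epsilon)q$ columns of $B$ are balanced.*

Every $p\times q$ matrix with unit columns has $\ell_1$-norm at most $q\sqrt p$. Hence, a near-optimal transform that does not mix all $K$ samples has, up to a constant, the largest $\ell_1$-norm that an orthonormal transform can have. The next corollary is derived in Apdx. D.

**Corollary 1:** *Consider a source as in Prop. 2, with $q\ge\max(q_o,16/c^2)$ and $\mu\in[1,\infty]$.*

*i) Let $\Sigma_x=\Sigma_s$, $B^TB=I_q$ and $\mathcal E(B,B^T)\le cq$. If every column of $B$ vanishes on at least one group, then $\|B\|_0>c^2pq$.*

*ii) If $\Sigma_x=\Sigma_s$ and $0<\lambda\le p^{-1/2}$, then*

$$\frac c2\sqrt q\ \le\ \gamma\ \le\ 2\sqrt{3q}.$$

*iii) If $0<\lambda\le\frac c4\sqrt{q/p}$ and $\|\Sigma_x-\Sigma_s\|\le\frac c4\min(1,\lambda\sqrt p)$, then at every global minimizer of (1) at least $(1-\epsilon)q$ columns of $B$ are balanced.*

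Taking $K=2$ in ii) shows that the largest mixing gain, over all problems with $\|\Sigma_x\|\le\mu$, is $\Theta(\sqrt q)$. Comparing i) with (5) gives a factor of order $q$ in nonzero entries. For $\lambda=p^{-1/2}$, part iii) tolerates arbitrary colored noise with covariance norm up to $c/4$, independently of the dimension. The effect thus requires neither exactly repeated eigenvalues nor exact orthogonality.

**Remark 2:** The construction draws a random object under a constraint that makes one joint input exceptional. This strategy is borrowed from non-additivity results in quantum information theory [12], [13]. Excluding all cheap bases through a net and a small-ball estimate follows the method of Gluskin and Szarek; see [14]. The ingredient specific to the present problem is inequality (11) in Apdx. C, which bounds the random orthogonality defect from below by the imbalance of energy among the samples.

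## V. Explicit Examples

Prop. 1 of [1] claims the following for sufficiently weak noise, provided that the optimal rows of $C$ have at least two nonzero entries. For any $\delta>0$ and all large $\mu$, some minimizer has each row of $C$ within $\ell_1$-distance $\delta$ of a vector supported on the support of one signal eigenvector. The proof in [1, Apdx. C] carries a one-component argument over to components coupled by orthogonality-type constraints, which is the step cautioned against in Remark 1.

**Proposition 3:** *For every $q\ge2$ there exist $\lambda,\delta_o>0$ and a noiseless covariance satisfying (a1), with distinct nonzero eigenvalues and rank $r\ge q$, for which the following holds. For every $\mu\in[1,\infty]$ and every minimizer of (1), all rows of $C$ have at least two nonzero entries, and $C^T$ is at $\ell_1$-distance at least $\delta_o$ from every separated matrix. For all sufficiently large $q$, one can take $r=q$.*

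Distinct eigenvalues force each signal eigenvector into one group, so Prop. 3 contradicts the claim. The examples rely on a small-$\lambda$ limit, established in Apdx. E.

**Lemma 2:** *Let $\Sigma_x=\Sigma_0-2\lambda D$, where $\operatorname{rank}\Sigma_0\ge q$ and $0\preceq D\preceq\nu\Sigma_0$ for some $\nu>0$. Let $\mathcal P$ be the set of $p\times q$ matrices whose columns form an orthonormal basis of a $q$-dimensional principal subspace of $\Sigma_0$. As $\lambda\to0$, with $\mu\in[1,\infty]$ varying arbitrarily, the minimizers of (1) stay bounded. Each limit point is of the form $(B,B^T)$, where $B$ minimizes over $\mathcal P$ the function*

$$\Phi(B):=\|B\|_1+\operatorname{tr}(B^TDB).$$

Separated matrices form a closed set. By compactness, Prop. 3 therefore holds for all small $\lambda$ if no separated matrix minimizes $\Phi$ over $\mathcal P$, and the range of $\Sigma_0$ contains no coordinate vector. The latter condition is evident in both examples.

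### A. Two components

Let $v$ have $10^4$ entries, all equal to $10^{-2}$. On the first group define

$$f_1:=[v^T\ \ 0^T\ \ 1]^T,\quad f_2:=[0^T\ \ v^T\ \ 1]^T,\quad u_1:=\frac{f_1+f_2}{\sqrt6},\quad u_2:=\frac{f_1-f_2}{\sqrt2}.$$

On the second group let $g:=[1\ \ 1]^T/\sqrt2$. Extend all these vectors by zeros, and take

$$\Sigma_0=2u_1u_1^T+u_2u_2^T+gg^T,\qquad D=110\,gg^T.$$

The nonzero eigenvalues of $\Sigma_x$ are $2$, $1$ and $1-220\lambda$. The principal planes of $\Sigma_0$ are the planes in its range that contain $u_1$. Hence the mixed matrix $[f_1+g,\ f_2-g]/\sqrt3$ belongs to $\mathcal P$, and it has

$$\Phi=\frac{2(101+\sqrt2)}{\sqrt3}+\frac{220}3<192.$$

A separated member of $\mathcal P$ is of one of two kinds. If its columns lie in different groups, they are $\pm u_1$ and $\pm g$, and

$$\Phi=202/\sqrt6+\sqrt2+110>193.$$

Otherwise it equals $[f_1\ f_2]Z$, with $ZZ^T=\frac13\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$. The rows of $Z$ have length $\sqrt{2/3}$ and form an angle of $120^\circ$. As they rotate together, $\|Z\|_1$ is concave between the angles at which a row meets a coordinate axis. Its minimum is thus attained at such an angle, and

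$$\Phi\ge100\|Z\|_1\ge100\sqrt{2/3}\cdot\frac{3+\sqrt3}2>193.$$

This settles $q=2$. For $q>2$, append $q-2$ copies of the second group, with variances $3,\ldots,q$ and with $D$ zero on them. Each takes one column of any separated member of $\mathcal P$ and adds $\sqrt2$ to all three values of $\Phi$.

### B. Differences and common mode of a sensor array

For sensor readings $z\in\mathbb R^q$, let the first group consist of the differences $(z_i-z_j)/\sqrt q$, $i<j$. Let the second consist of two copies of $\sum_iz_i/\sqrt{2q}$. The resulting linear map $A$ satisfies

$$A^TA=I_q,\qquad\|A\|_1=\sqrt q\,(q-1+\sqrt2).$$

Its range is the direct sum of one subspace in each group. Let $\Sigma_0$ be any covariance with this range that satisfies (a1) and has distinct nonzero eigenvalues, and let $D=0$. Then $r=q$ and $A\in\mathcal P$.

A separated member of $\mathcal P$ contains columns $Au_1,\ldots,Au_{q-1}$, where the $u_\rho$ form an orthonormal basis of $\mathbf 1^\perp$. It is shown in Apdx. F that, for all sufficiently large $q$, every such basis satisfies

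$$\sum_{\rho=1}^{q-1}\sum_{i<j}|u_\rho(i)-u_\rho(j)|>q(q+1).\tag{7}$$

Every separated member of $\mathcal P$ thus has $\ell_1$-norm above $\sqrt q\,(q+1)>\|A\|_1$. This completes the proof of Prop. 3.

## VI. Concluding Remarks

The separation of uncorrelated groups, which is free in standard PCA, was shown to cost a factor $\Theta(\sqrt q)$ in S-PCA in the worst case. The reason is that sparse vectors from different groups can cancel each other's orthogonality defects. This occurs even among i.i.d. samples, and it can require any prescribed number of them. Consequently, the blockwise decompositions available for single or sequential components cannot be extended to jointly optimal ones, even up to a constant factor in sparsity.

The results concern global minimizers with $\mu>0$, and the constants have not been optimized. The extremal sources have groups of size of order $q^2$, and $q=r/K^2$. For $q=r$, mixing was shown to occur, but the order of the largest gain remains undetermined.

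## Appendix

### A. Proof of Lemma 1

For $t\ge0$,

$$1-\frac{(1-t)^2}{1+\kappa t}=\frac{(2+\kappa)t-t^2}{1+\kappa t}.$$

Hence $0\le\phi(t)\le\min\{1,(2+\kappa)t\}$, which gives the first three claims.

Let $e:=(I-BB^T)x$ and $y:=(C-B^T)x$, so that $x-BCx=e-By$. For finite $\mu$ it holds that $\mu\|B-C^T\|_F^2\ge\kappa^{-1}E\|y\|_2^2$. Minimizing over $y$ gives

$$\|e-By\|_2^2+\kappa^{-1}\|y\|_2^2\ge e^T(I+\kappa BB^T)^{-1}e\ge x^T(I-N)x.$$

Taking expectations yields (3). For $\mu=\infty$ one has $y=0$, and the same inequalities hold without the second term. ∎

### B. Proof of Proposition 1

Let $(B,C)$ minimize (1), and apply Lemma 1 with $\kappa=\|\Sigma_x\|/\mu$. Diagonalize each diagonal block $N_{kk}$ of $N$. This gives orthonormal vectors $v_1,\ldots,v_p$, each supported on one group, with eigenvalues $\pi_i\in[0,1]$ satisfying $\sum_i\pi_i\le q$.

The polytope defined by these constraints has $0/1$ vertices. Hence there is a random set $S$ with $|S|\le q$ and $\Pr(i\in S)=\pi_i$. Let $B'$ have the columns $\{v_i\}_{i\in S}$, padded with zero columns. It is separated, and by (a1) and (3),

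$$E[\mathcal E(B',B'^T)]=V_o-\sum_i\pi_iv_i^T\Sigma_xv_i=V_o-\operatorname{tr}(\Sigma_xN)\le\mathcal E(B,C).$$

For $j\in\mathcal G_k$, the Cauchy–Schwarz inequality gives

$$\sum_i\pi_i|v_i(j)|\le\sqrt{\operatorname{tr}N_{kk}}\,\sqrt{N(j,j)}\le\omega\|B_{j:}\|_2,\qquad\omega:=\sqrt{(2+\kappa)\min(q,G)},$$

where $B_{j:}$ is row $j$ of $B$. Summing over $j$ yields $E\|B'\|_1\le\omega\|B\|_1$. Some realization therefore satisfies

$$J(B',B'^T)-J_o\le\mathcal E(B,C)+2\omega\lambda\|B\|_1.$$

The right side is at most $2\omega[J(B,C)-J_o]$ in general, and at most $\omega[J(B,C)-J_o]$ when $B=C^T$. ∎

### C. Proof of Proposition 2

Two standard facts are used.

- If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\Lambda^2$. Each one-sided deviation of size $t$ from the mean has probability at most $e^{-t^2/(2\Lambda^2)}$ [15, Chs. 3 and 5].
- A $d\times d$ matrix $X$ with i.i.d. standard Gaussian entries satisfies $E\|X\|\le2\sqrt d$ [16].

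Realize $W$ as the orthogonal projection of $X$ onto $\mathcal H$. Then $W=E[X\mid W]$, so $E\|W\|\le2\sqrt d$. Thus (4) fails with probability at most $e^{-d/2}\le e^{-q}$.

Set

$$\beta:=\frac{2\theta\epsilon}{K^2},\qquad a:=\frac{\theta\beta}{18\sqrt K},\qquad\delta:=(8+\sqrt{2K})\sqrt c.$$

For a matrix $Y$ with $K$ row blocks, $Y_{k,S}$ denotes row block $k$ restricted to the columns in $S$. Call $Y\in\mathbb R^{Kd\times q}$ *lopsided* if $\|Y\|\le2$ and, for some column set $S$, the energies $e_k:=\|Y_{k,S}\|_F^2$ and their mean $\bar e$ satisfy $\bar e-\min_ke_k\ge\beta q$. This notion does not depend on $W$.

*Step 1: A fixed lopsided matrix is far from orthonormal.* For lopsided $Y$, let

$$f_Y:=\|Y^T(I_K\otimes\Gamma)Y-I_q\|_F.$$

It will be shown that, for $q$ large in terms of $K$ and $\epsilon$,

$$\Pr(f_Y\le a\sqrt q)\le e^{-a^2q^2/2}.\tag{8}$$

Cut column $i$ of $Y$ into $K$ consecutive pieces, and use them as the columns of $y_i\in\mathbb R^{d\times K}$. Cutting it into $K^2$ pieces similarly gives $\tilde y_i\in\mathbb R^{q\times K^2}$. Entry $(i,j)$ of $Y^T(I_K\otimes W)Y$ equals $\langle W,y_iy_j^T\rangle$, and $\tau(y_iy_j^T)=\tilde y_i\tilde y_j^T$.

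Within the symmetric matrices, the orthogonal complement of $\mathcal H$ consists of the matrices $I_K\otimes M$ with $M$ symmetric. Writing $\operatorname{sym}X:=(X+X^T)/2$, it follows that

$$E\langle W,y_iy_j^T\rangle^2=\|\operatorname{sym}(y_iy_j^T)\|_F^2-K^{-1}\|\operatorname{sym}(\tilde y_i\tilde y_j^T)\|_F^2.\tag{9}$$

Let $x_i$ stand for either $y_i$ or $\tilde y_i$, with $m=K$ or $m=K^2$ columns, respectively. With all indices running over $S$,

$$\sum_{i,j}\|\operatorname{sym}(x_ix_j^T)\|_F^2=\frac12\Big\|\sum_ix_i^Tx_i\Big\|_F^2+\frac12\sum_{i,j}\operatorname{tr}\big[(x_j^Tx_i)^2\big].\tag{10}$$

The last sum has magnitude at most $\sum_{i,j}\|x_j^Tx_i\|_F^2=\|\sum_ix_ix_i^T\|_F^2$. The matrix $\sum_ix_ix_i^T$ is a sum of $m$ terms $Y'Y'^T$, each $Y'$ a submatrix of $Y$. Its spectral norm is therefore at most $4m$, and its trace is at most $\|Y\|_F^2\le4q$. So the last sum in (10) has magnitude at most $16mq$.

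The matrix $\sum_iy_i^Ty_i$ has diagonal entries $e_1,\ldots,e_K$, so its squared Frobenius norm is at least $\sum_ke_k^2$. The matrix $\sum_i\tilde y_i^T\tilde y_i$ is positive semidefinite with trace $\sum_ke_k$, so its squared Frobenius norm is at most $(\sum_ke_k)^2$. Combining these facts with (9) and (10),

$$\sum_{i,j\in S}E\langle W,y_iy_j^T\rangle^2\ \ge\ \frac12\sum_{k=1}^K(e_k-\bar e)^2-16Kq.\tag{11}$$

For large $q$ the right side is at least $\beta^2q^2/4$. Since $W$ has zero mean,

$$Ef_Y^2\ge\sigma^2\beta^2q^2/4=9a^2q.$$

As a function of $W$, $f_Y$ has Lipschitz constant at most $4\sigma\sqrt K\le q^{-1/2}$. Hence $(Ef_Y)^2\ge9a^2q-1/q\ge4a^2q$ for large $q$, and concentration gives (8).

*Step 2: A net.* Write $X\approx_\eta Y$ if $X-Y=R+L$ with $\|R\|_F\le\eta\sqrt q$ and $\operatorname{rank}L\le\eta^2q$. This relation is symmetric and passes to submatrices, and its parameters add under chaining. Projecting $X$ onto the range of $L$ and onto its orthogonal complement shows that

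$$X\approx_\eta Y\quad\Longrightarrow\quad\|X\|_F\le\|Y\|_F+(1+\|X\|)\eta\sqrt q.\tag{12}$$

Let $\mathcal N$ be the set of $Kd\times q$ matrices with entries in $q^{-1/2}\mathbb Z$ and $\ell_1$-norm at most $2Kcq^{3/2}$. These matrices have $K^2q^2$ entries. Summing $c^{\|n\|_1}$ over all integer arrays $n$ of this size gives

$$|\mathcal N|\le c^{-2Kcq^2}\Big(\frac{1+c}{1-c}\Big)^{K^2q^2}\le e^{a^2q^2/4},$$

provided that $c$ is small in terms of $K$ and $\epsilon$.

For every $Z'\in\mathcal N$ that admits a lopsided $Y\approx_\delta Z'$, fix one such $Y$, independently of $W$. By (8) and a union bound, for large $q$ the following event has probability at least $1-2e^{-q}$: inequality (4) holds, and

$$f_Y>a\sqrt q\quad\text{for every selected }Y.\tag{13}$$

Assume this event from now on, and let $\Sigma_x$, $\mu$, $B$ and $C$ be as in the proposition.

*Step 3: $B$ is close to an exact PCA solution of $\Sigma_s$.* Take a thin singular value decomposition $B=\sum_{i=1}^q\sqrt{t_i}\,v_iw_i^T$. Lemma 1 applies with $\kappa=2$. Since $V_o\ge(1-c)q$ and $\operatorname{tr}N\le q$, it gives $\operatorname{tr}(\Sigma_sN)\ge(1-3c)q$, that is,

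$$\sum_{i=1}^q\big[1-\phi(t_i)\|\Sigma_sv_i\|_2^2\big]\le3cq.\tag{14}$$

Both $\phi(t_i)$ and $\|\Sigma_sv_i\|_2^2$ lie in $[0,1]$. For $t>4$ one has $\phi(t)=0$, so at most $3cq$ of the $t_i$ exceed $4$. For $t\le4$ one has $(1+\sqrt t)^2\ge1+2t$, and hence $1-\phi(t)\ge(1-\sqrt t)^2$. Consequently,

$$B\approx_{\sqrt{3c}}U:=\sum_iv_iw_i^T.$$

Inequality (14) also gives $\|\Sigma_sU\|_F^2\ge(1-3c)q$. Let $U_0$ be a polar factor of $\Sigma_sU$ with orthonormal columns in the range of $\Sigma_s$. Then $\langle U_0,U\rangle$ is the sum of the singular values of $\Sigma_sU$. These lie in $[0,1]$, so their sum is at least $\|\Sigma_sU\|_F^2$. Thus $\|U-U_0\|_F^2\le6cq$, and

$$B\approx_{5\sqrt c}U_0.\tag{15}$$

*Step 4: Passing to coefficients.* The matrix $H:=[\sqrt2\,T^T\ \ 0]$ satisfies

$$HF=I_d,\qquad\|H\|=\sqrt2,\qquad\|Hb\|_1\le\sqrt{2/d}\,\|b\|_1\ \text{ for all }b.$$

Let $Z:=(I_K\otimes H)B$ and $Z_0:=(I_K\otimes H)U_0$. Then $U_0=(I_K\otimes F)Z_0$, so by (4),

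$$Z_0^T(I_K\otimes\Gamma)Z_0=I_q,\qquad\|Z_0\|\le2.\tag{16}$$

By (15), $Z_0\approx_{8\sqrt c}Z$. By (6),

$$\|Z\|_1\le cq\sqrt{2K(d+1)}\le2Kcq^{3/2}.$$

Round the entries of $Z$ toward zero to multiples of $q^{-1/2}$. The result $Z'$ lies in $\mathcal N$, and $\|Z-Z'\|_F^2\le q^{-1/2}\|Z\|_1\le2Kcq$. Therefore $Z_0\approx_\delta Z'$.

*Step 5: Conclusion.* Suppose that more than $\epsilon q$ columns of $B$ are not balanced. Then there exist a group $k$ and a set $S$, with $|S|\ge\epsilon q/K$, such that $\|B_{k,S}\|_F^2\le(1-8\theta)|S|/K$. By (12) and (15),

$$\|(U_0)_{k,S}\|_F\le\sqrt{(1-8\theta)|S|/K}+10\sqrt{cq}\le\sqrt{(1-4\theta)|S|/K},$$

provided that $c$ is small in terms of $K$ and $\epsilon$. Using (4), the energies of $Z_0$ on $S$ satisfy

$$e_k\le(1-3\theta)|S|/K,\qquad\bar e\ge(1-\theta)|S|/K.$$

Their difference is at least $\beta q$, so $Z_0$ is lopsided.

A lopsided $Y$ was therefore selected for $Z'$ in Step 2, and $Y-Z_0\approx_{2\delta}0$. Since $\|Y-Z_0\|\le4$, (12) gives $\|Y-Z_0\|_F\le10\delta\sqrt q$. Then (16) yields

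$$f_Y\le\|\Gamma\|\,(\|Y\|+\|Z_0\|)\,\|Y-Z_0\|_F\le80\,\delta\sqrt q.$$

Choosing $c$ so that also $80\delta\le a$ contradicts (13). ∎

### D. Proof of Corollary 1

i) No column is balanced, so Prop. 2 forces $\|B\|_1>cq\sqrt p$. The claim follows from $\|B\|_1^2\le\|B\|_0\|B\|_F^2=q\|B\|_0$.

ii) Every separated pair violates (6), and hence has

$$J-J_o\ge cq\min(1,\lambda\sqrt p)=c\lambda q\sqrt p.$$

By (5), the pair $(B_*,B_*^T)$ has $J-J_o\le2\lambda\sqrt{pq}$. Dividing gives the lower bound on (2). The upper bound is Prop. 1.

iii) Let $\eta:=\|\Sigma_x-\Sigma_s\|$. Then $\mathcal E(B_*,B_*^T)\le2\eta q$, so every minimizer satisfies

$$\mathcal E(B,C)+\lambda\|B\|_1\le2\eta q+2\lambda\sqrt{pq}\le cq\min(1,\lambda\sqrt p).$$

The last step uses the assumptions on $\eta$ and $\lambda$, together with $c\sqrt q\ge4$. Thus (6) holds, and Prop. 2 applies. ∎

### E. Proof of Lemma 2

Let $\mathcal E_0$ denote the excess error computed with $\Sigma_0$, and let $M_D:=\operatorname{tr}[(I-BC)D(I-BC)^T]$. Comparing a minimizer $(B,C)$ of (1) with a minimizer of $\Phi$ gives

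$$\mathcal E_0/\lambda+\|B\|_1+\|C\|_1+2(\operatorname{tr}D-M_D)\le2\min_{\mathcal P}\Phi.\tag{17}$$

Since $M_D\le\nu(\operatorname{tr}\Sigma_0+\mathcal E_0)$, the quantity $\mathcal E_0/(2\lambda)+\|B\|_1+\|C\|_1$ is bounded for $\lambda\le1/(4\nu)$, uniformly in $\mu$. As $\mu\ge1$, every limit point has $C=B^T$ and attains the PCA error of $\Sigma_0$.

For a limit point with singular value decomposition $B=\sum_{i=1}^q\sqrt{t_i}\,v_iw_i^T$, the sum $\sum_i(2t_i-t_i^2)v_i^T\Sigma_0v_i$ therefore equals the sum of the $q$ largest eigenvalues of $\Sigma_0$. Because $2t-t^2\le1$, the $v_i$ span a principal subspace. On that subspace $\Sigma_0$ is positive definite, so all $t_i$ equal $1$. Thus $B\in\mathcal P$, and passing to the limit in (17) shows that $B$ minimizes $\Phi$. ∎

### F. Proof of (7)

Let $u\perp\mathbf 1$ be a unit vector, and obtain $s$ by subtracting a median of its entries from each entry. Then $\|s\|_2\ge1$. For $t>0$, let $k_\pm(t)\le q/2$ count the entries with $\pm s(i)>t$, and let $k:=k_++k_-$. Then

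$$\sum_{i<j}|u(i)-u(j)|=\int_0^\infty\big[k_+(q-k_+)+k_-(q-k_-)\big]dt\ge\int_0^\infty k\max(q-k,\,q/2)\,dt.$$

For large $q$ and every integer $k\ge1$,

$$k\max(q-k,\,q/2)\ge(q-1)\big[\sqrt k+(k-1)/10\big].$$

This is an equality for $k=1$. For $2\le k\le5$ it follows by dividing by $q-1$ and letting $q$ grow. For $k\ge6$ it follows from $k/2\ge\sqrt k+(k-1)/10$.

Minkowski's inequality gives $\int\sqrt k\,dt\ge\|s\|_2$, while $\int\max(k-1,0)\,dt=\|s\|_1-\|s\|_\infty=:h$. Hence

$$\sum_{i<j}|u(i)-u(j)|\ge(q-1)(\|s\|_2+h/10).$$

Suppose that (7) fails, and apply this bound to each $u_\rho$. It follows that

$$\sum_\rho\big(\|s_\rho\|_2-1+h_\rho/10\big)\le\frac{3q-1}{q-1}\le4.$$

Thus $\|s_\rho\|_\infty\le5$ and $\sum_\rho h_\rho\le40$. The off-diagonal entries of $Q:=\sum_\rho s_\rho s_\rho^T$ then have total magnitude at most $\sum_\rho(10h_\rho+h_\rho^2)\le2000$.

Each $s_\rho$ differs from $u_\rho$ by a multiple of $\mathbf 1$, so $Q=I+\mathbf 1y^T+y\mathbf 1^T$ for some vector $y$. For distinct $i,j,l$,

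$$2y(i)=Q(i,j)+Q(i,l)-Q(j,l).$$

Averaging magnitudes over such triples gives $\|y\|_1\le3000/(q-1)$. Therefore $\|Q-I\|\le6000\sqrt q/(q-1)<1$ for large $q$, and $Q$ is nonsingular. This is impossible, since $Q$ is a sum of $q-1$ matrices of rank one. ∎
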